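# Indistinguishable Benchmarks, Opposite Outcomes: The Limits of Exact Generalisation Error for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ayday, Sabanayagam and Ghoshdastidar express the generalisation error of linear Graph Neural Networks (GNNs) through eigenvalues alone. Their formula assumes that the training covariance equals the full covariance, and that the features are aligned with the Laplacian eigenvectors. We prove a barrier to removing each assumption.

For the first, we construct two $n$-node graphs that the Weisfeiler–Leman test of dimension $n^{\Omega(1)}$ cannot tell apart. Both carry the same signal spectrum and have zero misalignment. Under a uniformly random split, a graph convolutional network has error $n^{-\Omega(1)}$ on one graph. On the other, *every* learning algorithm has error at least $1-n^{-\Omega(1)}$, where $1$ is the error of predicting zero. Hence no correction built from spectra, leverage scores or small subgraph counts can make the formula valid in general.

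For the second, we show that it is NP-hard to decide whether one attention head explains almost all of an $r$-dimensional target, or $h$ heads explain barely more than a fraction $h/r$. This threshold is tight.

## 1 Introduction

GNNs are usually compared by labelling a random subset of the nodes of a benchmark and measuring the prediction error. A formula for this error would reveal which properties of the benchmark are responsible for the outcome. Ayday et al. (2025) provide such a formula for linear GNNs. It involves only the spectra of the target and of the filtered features, and they use it to study misalignment, homophily and attention.

The formula is derived by replacing the training covariance with its mean. Eigenvalues alone are known not to determine learning curves exactly (Sollich and Halees, 2002). One might therefore expect to repair the formula with richer statistics, such as leverage scores or higher moments of the spectral projectors. Table 1 describes an example on which all these repairs fail. Here $k$ is arbitrarily large, and the graphs have $k^{O(1)}$ nodes.

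| | Graph $G_0$ | Graph $G_1$ |
|---|---|---|
| Misalignment score | $0$ | $0$ |
| Spectral formula for GCN | $O(1/k)$ | the same value |
| True error of GCN | $O(1/k)$ | $\ge 1-O(1/k)$ |
| Error of the best algorithm | $O(1/k)$ | $1-O(1/k)$ |

**Table 1:** Two benchmarks on which all $k$-dimensional Weisfeiler–Leman ($k$-WL) invariants agree.

The example addresses the first of two questions.

*How much must a formula know about a graph to predict the error under a random split? Can the error of optimal attention still be computed when the features are not aligned with the graph?*

**Technical Contributions.** Theorem 3.1 shows that polynomial WL dimension is needed for any non-trivial prediction of the error. It is unconditional and uses unweighted graphs within the data model of Ayday et al. The proof shows that ridge regression can evaluate a monotone Boolean formula whose random inputs are supplied by the split. Theorem 4.2 answers the second question with a tight inapproximability result.

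**Insights from Theory.** $(i)$ Indistinguishable benchmarks can rank a low-pass and a high-pass architecture in opposite orders (Section 4.1). $(ii)$ Under misalignment, doing better than one target direction per attention head is NP-hard (Section 4.2). $(iii)$ The example is extremal in two respects: its WL dimension cannot exceed order $\sqrt n$, and its signal has to be unevenly spread over the nodes (Section 4.3).

## 2 Preliminaries

**Notation.** We write $[s]=\{1,\dots,s\}$, $\mathbf e_i$ for standard basis vectors, and $|z|$ for the number of ones in a bit string.

**Graph Data.** Graphs are simple, with $n$ nodes and no isolated node. The normalised Laplacian $L$ has eigenvalues $\lambda_i\in[0,2]$.

**Learning Setup.** A uniformly random set of $m$ nodes is labelled. The labels are entries of
$$y=X\theta^\star+\epsilon,$$
where $\theta^\star$ and $\epsilon$ are independent standard Gaussian vectors. The subscript "tr" selects the labelled rows.

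**GNNs as graph filters.** A filter $g$ maps features $Z$ to $H=g(L)Z$. The prediction is $H\hat\theta$, with
$$\hat\theta=(H_{\rm tr}^\top H_{\rm tr}+I)^{-1}H_{\rm tr}^\top y_{\rm tr}.$$
GCN has $g(\lambda)=2-\lambda$ and Highpass has $g(\lambda)=\lambda$. The misalignment score is $d(H,X)=\frac1n\min_\Theta\|X-H\Theta\|_F^2$.

**Statistical Framework.** Except in Section 4.2, we fix a *signal spectrum* $f\ge0$ with $\operatorname{tr}f(L)=1$ and take
$$Z=X\in\mathbb R^{n\times d},\qquad XX^\top=nf(L),\qquad d=\operatorname{rank}f(L).$$
This is the model of Ayday et al. with $\Lambda^\star=\Lambda_f=f(\Lambda)$, isotropic prior and unit noise. Rotating the columns of $X$ changes no error. Given $f$ and $m$, the learning problem therefore depends only on the graph.

**Generalisation Error.** The error of a GNN is $R_H=\frac1n\mathbb E\|H\hat\theta-X\theta^\star\|^2$. The least error of any algorithm, linear or not, is that of the posterior mean:
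$$R^\star=\tfrac1n\,\mathbb E\operatorname{tr}\big[X(I+X_{\rm tr}^\top X_{\rm tr})^{-1}X^\top\big]\in[0,1].\tag{1}$$
With $c=1/m$, $\lambda_i^\star=f(\lambda_i)$ and $\tilde\lambda_i=g(\lambda_i)^2\lambda_i^\star$, the formula of Ayday et al. is
$$\widehat R_H=\sum_i\frac{c\tilde\lambda_i^2+c^2\lambda_i^\star}{(\tilde\lambda_i+c)^2}.\tag{2}$$

**Weisfeiler–Leman Invariants.** We write $G_0\equiv_kG_1$ if $k$-WL does not distinguish the two graphs. Equivalently, Duplicator can play the following game with $k+1$ pairs of pebbles forever (Cai et al., 1992; Hella, 1996).

In each round Spoiler lifts a pair, and Duplicator names a bijection between the node sets. Spoiler then places the pair on a node and its image. Duplicator loses if the pebbled correspondence fails to preserve equality or adjacency. The game extends to symmetric matrices, where entries must be preserved.

For $k\ge2$, equivalent graphs have the same spectrum and the same multiset of entries in each spectral projector. They also have the same homomorphism counts from all graphs of treewidth at most $k$ (Dvořák, 2010), and hence the same counts of subgraphs on at most $k+1$ nodes.

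## 3 Generalisation Error under a Random Split

The following theorem is proved in Appendix B.

**Theorem 3.1 (Indistinguishable Graphs with Opposite Errors).** *There is an absolute constant $C$ with the following property. For every sufficiently large $k$, there are connected regular graphs $G_0\equiv_kG_1$ on $n\le k^C$ nodes, a signal spectrum $f$ supported in $(0,1/k]$, and a number of labels $m\ge kd$ such that*
$$R^\star(G_0)\le \frac Ck,\qquad R^\star(G_1)\ge1-\frac Ck.$$
*Let $g$ be any filter with $\gamma^{-1}\le g^2\le\gamma$ on $[0,1/k]$. Then on both graphs the misalignment is zero and (2) takes the same value $\widehat R_H\le\gamma/k$, whereas*
$$R_H(G_0)\le \frac{C\gamma^2}k,\qquad R_H(G_1)\ge1-\frac Ck.$$

The theorem covers every fixed filter that is continuous and non-zero at $0$. For GCN one can take $\gamma=4$.

Any estimate of $R^\star$ or $R_H$ that is a $k$-WL invariant is thus wrong by at least $\frac12-O(1/k)$ on one of the two graphs. For $R^\star$, the constant guess $\frac12$ is essentially as good. This includes estimates computed by any higher-order GNN whose power is bounded by $k$-WL.

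The obstruction concerns invariants and not running time, since the error can be estimated by simulating splits. It is also consistent with the large-sample bound in Appendix D of Ayday et al., which assumes sub-Gaussian rows and a constant label rate. Our features are highly uneven and our label rate tends to zero.

**Idea of the construction.** Almost all the signal energy lies in one coefficient. The nodes that carry it strongly are rarely labelled. Other nodes hold weak, masked copies of it, and the masks can be cancelled when a certain monotone formula is true.

A formula reads each input many times, whereas a label supplies a single linear measurement. We therefore represent one input bit by a large group of nodes. With high probability, the group reveals all of many values or none of them, depending on how many labels it receives.

Finally, we design the formula to detect the parity of a Cai–Fürer–Immerman twist, which $k$-WL cannot see.

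## 4 Insights via Lower Bounds: How Far Can Exact Formulas Reach?

### 4.1 Homophily: When Equal Spectra Give Opposite Winners

In the spectral view, the distribution of the signal over low and high frequencies decides which architecture is preferable. Under a random split, even the complete distribution does not decide this. The proof is in Appendix C.

**Corollary 4.1 (Reversal of Rankings).** *For every sufficiently large $k$, there are graphs $G_0\equiv_kG_1$ on $k^{O(1)}$ nodes, with common $f$ and $m$, such that*
$$R_{\rm GCN}(G_0),\ R_{\rm Highpass}(G_1)\le\tfrac12+O(1/k),$$
$$R_{\rm Highpass}(G_0),\ R_{\rm GCN}(G_1)\ge1-O(1/k).$$
*On each graph, the better architecture is within $O(1/k)$ of $R^\star$.*

### 4.2 Misalignment: Why Optimal Attention Cannot Be Computed

Ayday et al. idealise attention as an infimum over filters, and evaluate it in closed form for aligned features. We now allow arbitrary features $Z$ and a target $X\in\mathbb R^{n\times r}$ with $\frac1nX^\top X=I/r$.

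A model with $h$ *heads* has $H=[S_1Z\ \cdots\ S_hZ]$, where each $S_l$ is any matrix commuting with $L$. One head already includes their idealised GAT and Specformer.

**Theorem 4.2 (Tight Hardness of Optimal Attention).** *Fix $1\le h<r$ and a sufficiently small $\varepsilon>0$. Given a graph and integer matrices $Z,X$, with $m=n/2$, it is NP-hard to distinguish the following cases.*

1. *A single filter with values in $\{0,1\}$ achieves $d(H,X)\le R_H\le\varepsilon$.*
2. *Every model with $h$ heads has $R_H\ge d(H,X)\ge1-h/r-\varepsilon$.*

The proof is in Appendix D. To see that $1-h/r$ is the right threshold, choose a generic $\theta$. Then $Z\theta$ has a non-zero component in every eigenspace in which $Z$ has one. On those eigenspaces, head $l$ can map $Z\theta$ to column $l$ of $X$, as in Wang and Zhang (2022). In case 1 the other eigenspaces carry energy at most $\varepsilon$, so this explicit model has misalignment at most $1-h/r+\varepsilon$.

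### 4.3 Upper Bounds: What Can Still Be Predicted

**Proposition 4.3 (Limits of the Example).** *In the framework of Section 2, the following hold.*

1. *Let $\mu=\max_v(XX^\top)_{vv}$, and let $\widehat R$ be (2) with $g=1$. Then $\widehat R\le R^\star\le(1+\mu)\widehat R$.*
2. *There is an absolute constant $C'$ such that, for $0<\varepsilon<1$ and $k\ge C'\sqrt n\log(2/\varepsilon)$, any graphs $G_0\equiv_kG_1$ satisfy $|R^\star(G_0)-R^\star(G_1)|\le\varepsilon$.*

The proof is in Appendix E. Part 1 adapts bounds of Opper and Vivarelli (1999) and Ferrari Trecate et al. (1999). It shows that any example as in Theorem 3.1 must have nodes of variance $\Omega(k)$. Part 2 and Theorem 3.1 together show that the WL dimension needed to predict $R^\star$ within any fixed accuracy below $\frac12$ is $n^{\Theta(1)}$.

## 5 Conclusion

Both assumptions behind the exact generalisation error mark real boundaries.

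> **Key Theoretical Insights**
> 1. Under a random split, the error is not approximately determined by the spectrum, or by any WL invariant of subpolynomial dimension.
> 2. Benchmarks that agree in all these invariants can favour opposite architectures.
> 3. Without alignment, even a rough value of the optimal attention error is NP-hard to compute.

We have not optimised the exponent in Theorem 3.1. We leave open whether dimension $n^{1/2-o(1)}$ is necessary, and whether the same separation holds at a constant label rate.

## A Related Work

**Spectral Predictions of Learning Curves.** The closest statistical precedent is Sollich and Halees (2002), who exhibit kernels with equal eigenvalues and significantly different learning curves. Their example leaves room for corrections involving eigenvectors. Theorem 3.1 excludes all corrections that are WL invariants up to polynomial dimension, and its gap is asymptotically the largest possible.

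**Expressivity and Randomness.** The twist construction is due to Cai et al. (1992). Hordan et al. (2026) show that $k$-WL remains incomplete on graphs with simple spectrum, and Morris et al. (2023) relate WL to VC dimension. These works do not compare the errors of a fixed learner on equivalent graphs.

Random inputs are known to take non-linear GNNs beyond WL (Abboud et al., 2021). The idea of using random bits to choose representatives and read off the twist appears in Eickmeyer and Grohe (2011). Their argument uses first-order logic with negation and an exponentially large auxiliary structure. Here the computation must be performed by a linear estimator, monotonically in the labels and at polynomial size.

**Monotone Formulas and Secret Sharing.** We use the threshold formulas of Valiant (1984), the pseudo-complements of Berkowitz (1982), and the sharing scheme of Benaloh and Leichter (1988). Lemma B.2 is a well-conditioned real version of a ramp scheme (Blakley and Meadows, 1984). We operate it at its threshold in order to copy a random bit.

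**Limitations of Trainable Filters.** Wang and Zhang (2022) prove that a shared filter cannot produce some multi-dimensional targets exactly. Theorem 4.2 determines the worst-case loss, and shows that it is computationally unavoidable even when an almost perfect filter exists. Lemma D.1 is a robust variant of a reduction of Arora et al. (1997). Mixing many constraints to defeat several linear forms is in the spirit of Khot and Saket (2008).

## B Proof of Theorem 3.1

Throughout, $k$ is large and "polynomial" means at most $k^{O(1)}$. A monotone formula is a tree of AND and OR gates. We use the theorem of Valiant (1984) that every non-constant threshold function $\mathrm{Th}_t(z)=\mathbb 1[|z|\ge t]$ of $s$ bits has a monotone formula with $O(s^{5.3})$ leaves.

### B.1 A Monotone Formula That Detects a Twist

Fix a simple cubic graph $(V_0,E_0)$ with $O(k)$ vertices, such that deleting at most $2k+2$ vertices always leaves a component with more than $|V_0|/2$ vertices. Cubic expanders of sufficient size have this property. Let $E(v)$ be the three edges at $v$. Let $N(e)$ be the five edges meeting $e$, including $e$ itself.

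Take bits $\xi_{e,j,\alpha}$ indexed by $e\in E_0$, $j\in[k]$ and $\alpha\in\mathbb F_2^{N(e)}$. Given a *twist* $\tau\in\mathbb F_2^{V_0}$, define
$$x_{e,j,a}=\bigvee_{\alpha:\ \alpha_e=a}\xi_{e,j,\alpha},\qquad z_{v,\mathbf j,p}=\bigvee_{\substack{\omega\in\mathbb F_2^{E(v)}\\ \sum_e\omega_e=p+\tau_v}}\ \bigwedge_{e\in E(v)}x_{e,j_e,\omega_e},\tag{3}$$
where $a,p\in\mathbb F_2$ and $\mathbf j\in[k]^{E(v)}$. Call $\tau$ even or odd according to $\sum_v\tau_v$. The index $\alpha$ will be needed to preserve symmetry in Section B.4.

**Lemma B.1.** *There are polynomial integers $J,\ell$ such that, for every $\pi\in[\frac13,\frac23]$, there is a monotone formula $\Psi$ with the following properties. It has at most $\ell$ leaves and reads $J$ copies of the string $z$. If the copies are computed from independent Bernoulli$(\pi)$ bits, then with probability at least $1-1/k$ it outputs $1$ when $\tau$ is even and $0$ when $\tau$ is odd.*

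*Proof.* Call the pair $(e,j)$ *split* if exactly one of $x_{e,j,0},x_{e,j,1}$ is true. These events are independent, with probabilities bounded below by a constant. Hence the event $\mathcal G$ that every edge has a split pair has probability at least $\frac12$.

Consider the three pairs selected by $\mathbf j$ at $v$.

- If one has no true side, then $z_{v,\mathbf j,0}=z_{v,\mathbf j,1}=0$.
- Otherwise, if one has two true sides, both bits equal $1$.
- If all three are split, with true sides $a_e$, the two bits differ and $z_{v,\mathbf j,1}=\tau_v+\sum_ea_e$.

Let $\mathbf j(v)$ be the lexicographically first index at which the two bits differ. These indices all exist exactly on $\mathcal G$, and then they select the first split pair of each edge. Both endpoints of an edge select the same pair, so
$$\sum_vz_{v,\mathbf j(v),1}=\sum_v\tau_v\quad\text{in }\mathbb F_2.$$
Let $\varphi(z)$ state that all $\mathbf j(v)$ exist and that the left side is zero. Since parity has formulas of quadratic size, $\varphi$ has a polynomial formula with negations only at its leaves.

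Changing $\tau_v$ exchanges $z_{v,\mathbf j,0}$ and $z_{v,\mathbf j,1}$. Thus neither $|z|$ nor $\mathcal G$ depends on $\tau$. Let $s$ be the length of $z$. On $\mathcal G$ we have $0<|z|<s$, so some $t\in[s-1]$ satisfies
$$\Pr(\mathcal G,\ |z|=t)\ge\frac1{2s}.$$

When $|z|=t$, the literal $\neg z_i$ equals $\mathrm{Th}_t$ of the other bits. Substitute this for each negated leaf of $\varphi$ to obtain a monotone formula $\varphi'$, and put
$$\psi=\mathrm{Th}_{t+1}\vee(\mathrm{Th}_t\wedge\varphi').$$
For odd $\tau$, $\psi$ is true with probability $\Pr(|z|>t)$. For even $\tau$, the probability is larger by $\Pr(\mathcal G,|z|=t)$.

Let $\Psi$ test whether the average of $J=4ks^2$ copies of $\psi$ reaches the midpoint of these two probabilities. By Chebyshev's inequality it errs with probability at most $1/k$. All size bounds are uniform in $\pi$. ∎

### B.2 Reading One Random Bit Many Times

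**Lemma B.2.** *For every integer $F\ge1$ and $\delta\in(0,1)$, there are integers $D>F$ and $Q$, bounded by a polynomial in $F/\delta$, and a matrix $Y\in[Q]^{kD\times D}$ with the following property. Let $O$ contain each row independently with probability $1/k$. Then $\pi:=\Pr(|O|\ge D)\in[\frac13,\frac23]$. Moreover, with probability at least $1-\delta$, one of the following holds.*

- **Open:** *$|O|\ge D$, and the first $D$ rows in $O$ form a matrix with least singular value at least $1$.*
- **Closed:** *$|O|\le D-F$, and the rows in $O$, restricted to the last $|O|$ columns, form a matrix with least singular value at least $1$.*

*Proof.* The binomial variable $|O|$ has mean $D$ and variance at least $D/2$. By the Berry–Esseen theorem,
$$\pi=\tfrac12+O(D^{-1/2}),\qquad \Pr(D-F<|O|<D)=O(F/\sqrt D).$$
Choose $D$ so that $\pi$ is in range and the second probability is at most $\delta/2$.

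Draw the entries of $Y$ independently and uniformly from $[Q]$, and fix a $t\times t$ submatrix. If its least singular value is below $1$, some row is within distance $\sqrt t$ of the span of the others. A unit normal to that span has a coordinate of magnitude at least $t^{-1/2}$. Given all other entries, the corresponding entry of the row must therefore lie in an interval of length $2t$.

A union bound over rows gives probability at most $3t^2/Q$. Each $O$ specifies at most one submatrix. So for $Q\ge6D^2/\delta$, averaging yields a fixed $Y$ for which this second kind of failure has probability at most $\delta/2$. ∎

### B.3 From the Formula to Vectors

The $J$ copies use $\nu=32Jk|E_0|$ bits $\xi_\beta$, indexed by $\beta=(\text{copy},e,j,\alpha)$. Apply Lemma B.2 with $F=8\ell$ and $\delta=1/(k\nu)$. Then take $\Psi$ from Lemma B.1 for the resulting $\pi$. This order is legitimate because $J$ and $\ell$ do not depend on $\pi$.

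Substituting (3) into $\Psi$ gives a monotone formula $\Psi_\tau$ in the bits $\xi_\beta$. Its leaves are tuples $(u,\omega,e,\alpha)$, where $u$ is a leaf of $\Psi$ reading some $z_{v,\mathbf j,p}$.

**Vectors at the gates.** Give the output gate the vector $\mathbf e_0$. An OR gate passes its vector to every child. An AND gate gives fresh basis vectors to all children except the last, and gives the last child its own vector minus their sum.

At the AND gate $(u,\omega)$, order the children by a fixed order of $E_0$, and name the fresh coordinates $(u,\omega,1)$ and $(u,\omega,2)$. We reserve these coordinates for all eight $\omega$, so that the ambient space does not depend on $\tau$.

Two facts follow by descending the tree.

- **(a)** If $\Psi_\tau$ is true, $\mathbf e_0$ is the sum of the vectors of at most $3\ell$ true leaves. Keep one true child at each OR gate and all children at each AND gate.
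- **(b)** If $\Psi_\tau$ is false, some $0/1$ vector $w$ with $w_0=1$ has inner product $0$ with every true leaf, and $0$ or $1$ with every false leaf. Indeed, maintain that the value $1$ occurs only at false gates. A false OR gate has only false children. At an AND gate of value $1$, choose the fresh coordinates to pass this value to one false child. At an AND gate of value $0$, set them to zero.

**Shares.** Give each bit $\beta$ the same list of $F$ ports, named by pairs consisting of a leaf of $\Psi$ and an element of $\mathbb F_2^3$. Plug the leaf $(u,\omega,e,\alpha)$ into the port
$$\big(u,\ \omega+\alpha|_{E(v)}\big)\tag{4}$$
of the bit that it reads. Distinct leaves reading the same bit use distinct ports.

For $t\le F$, let $\mathbf a_{\beta,t}$ be the vector of the leaf in port $t$, or zero if the port is empty. For $F<t\le D$, let it be a fresh basis vector $\mathbf e_{\beta,t}$. Define the integer vectors
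$$\mathbf s^\tau_{\beta,i}=\sum_{t=1}^DY_{it}\,\mathbf a_{\beta,t},\qquad i\in[kD].$$
We call them *shares* and abbreviate $\iota=(\beta,i)$.

**Lemma B.3.** *There is a polynomial integer $\Gamma$, independent of $\tau$, such that $\sum_\iota\|\mathbf s_\iota^\tau\|^2\le\Gamma$ and the following holds. Observe each share independently with probability $1/k$. Then, with probability at least $1-2/k$:*

- *for even $\tau$, $\mathbf e_0=\sum_\iota c_\iota\mathbf s^\tau_\iota$, where the sum runs over observed shares and $\sum_\iota c_\iota^2\le\Gamma$;*
- *for odd $\tau$, some $w$ with $w_0=1$ and $\|w\|^2\le\Gamma$ is orthogonal to all observed shares.*

*Proof.* The number of shares, their dimension and their entries are polynomial, which gives the first bound.

Let $O_\beta$ be the set of observed rows for $\beta$, and set $\xi_\beta=\mathbb 1[|O_\beta|\ge D]$. These are independent Bernoulli$(\pi)$ bits. With probability at least $1-2/k$, every $\beta$ is open or closed and $\Psi_\tau$ reports the parity correctly.

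If $\beta$ is open, each $\mathbf a_{\beta,t}$ is a combination of observed shares with coefficient norm at most $1$. For even $\tau$, fact (a) then gives coefficient norm at most $3\ell$.

For odd $\tau$, take $w$ from fact (b), extended by zero. It is orthogonal to all shares of every open $\beta$. For a closed $\beta$, its inner products with the observed shares form a vector of norm at most $FQ\sqrt D$. Cancel this vector by adjusting the last $|O_\beta|$ coordinates $(\beta,t)$. These coordinates occur in no other bit's shares, and the adjustment has norm at most $FQ\sqrt D$. The resulting $w$ has polynomial norm. ∎

Put $T=k\Gamma$. Obtain $\tilde{\mathbf s}^\tau_\iota$ by multiplying every coordinate of $\mathbf s^\tau_\iota$ except the zeroth by $T$. Add the *root* vector $T^2\mathbf e_0$.

Let $B_0$ be the Gram matrix of this family for $\tau=0$. Let $B_1$ be the Gram matrix for $\tau=\mathbb 1_{v_0}$, where $v_0$ is a fixed vertex.

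### B.4 Indistinguishability

**Lemma B.4.** $B_0\equiv_kB_1$.

*Proof.* For $\phi\in\mathbb F_2^{E_0}$, let $(\partial\phi)_v=\sum_{e\in E(v)}\phi_e$. Each share index $\iota$ belongs to an edge $e$. Let $\iota+\phi$ be the index obtained by replacing $\alpha$ with $\alpha+\phi|_{N(e)}$. We use two properties.

*Symmetry.* Adding $\phi$ to every $\omega$ and every $\alpha$ maps the leaves of $\Psi_\tau$ to those of $\Psi_{\tau+\partial\phi}$, and preserves the ports (4). It permutes the coordinates, fixing the zeroth and those created at gates of $\Psi$. This permutation maps $\tilde{\mathbf s}^\tau_\iota$ to $\tilde{\mathbf s}^{\tau+\partial\phi}_{\iota+\phi}$ and fixes the root.

*Locality.* A share belonging to $e$ depends on $\tau$ only at the two endpoints of $e$.

Call a vertex of $V_0$ *blocked* if it is an endpoint of an edge with a pebbled share. At most $2k+2$ vertices are blocked, so deleting them leaves a unique component with more than $|V_0|/2$ vertices. Duplicator maintains a vector $\phi$ and a vertex $t$ in this large component such that
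$$\partial\phi=\mathbb 1_{v_0}+\mathbb 1_t,$$
and every pebbled pair is either the two roots or of the form $(\iota,\iota+\phi)$. Initially $\phi=0$ and $t=v_0$. Since $t$ is not blocked, symmetry and locality show that all pebbled inner products agree.

Lifting a pebble preserves the invariant. For each edge $e$, the large component left after also blocking the endpoints of $e$ lies inside the current one. Choose a path from $t$ to a vertex of that component through currently unblocked vertices. Let $\phi^e$ be $\phi$ plus the indicator of the path.

Duplicator fixes the root and maps the shares of each edge $e$ by $\iota\mapsto\iota+\phi^e$. This is a bijection. The path avoids $N(e')$ for every pebbled edge $e'$, so $\phi^e$ agrees with $\phi$ on the existing pebbles. If Spoiler picks a share of $e$, the invariant holds with $\phi^e$ and the end of the path. If Spoiler picks the root, nothing changes. ∎

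In particular, $B_0$ and $B_1$ have a common size $N_0$ and a common trace $\mathcal E$, with
$$T^4\le\mathcal E\le T^4+T^2\Gamma\le T^4(1+k^{-2}).\tag{5}$$
Pad both with zero rows and columns to size $N=k^2(N_0^2+\Gamma\mathcal E)$. Duplicator maps the new indices identically.

### B.5 From Gram Matrices to Graphs

Let $B^+,B^-$ be positive semidefinite integer $N\times N$ matrices, not both zero, whose entries have magnitude below $M=\mathcal E+1$. The second matrix is needed only for Corollary 4.1. Put
$$W=kM^2N^3,\qquad b=2W+8M+1.$$

The graph $G(B^+,B^-)$ has $n=4bN$ nodes $(\iota,p,q,t)\in[N]\times\{\pm1\}^2\times\mathbb Z_b$. The $4b$ nodes with a given $\iota$ form a *cell*. Join two nodes when the cyclic distance between $t$ and $t'$ is at least $1$ and at most
$$2M+pp'B^+_{\iota\iota'}-qq'B^-_{\iota\iota'}+W\cdot\mathbb 1[\iota=\iota',\ p=p',\ q\ne q'].\tag{6}$$
This number lies between $1$ and $(b-1)/2$, so the graph is simple and connected. Each node has exactly twice (6) neighbours with given $(\iota',p',q')$.

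The functions that are constant in $t$ split into four invariant subspaces. Each consists of the functions of $\iota$ multiplied by one of $1,p,q,pq$. The adjacency matrix acts on them as follows.

| Factor | $1$ | $p$ | $q$ | $pq$ |
|---|---|---|---|---|
| Action | $2WI+16M\mathbf 1\mathbf 1^\top$ | $2WI+8B^+$ | $-2WI-8B^-$ | $-2WI$ |

In particular, the graph is regular of degree $\Delta=2W+16MN$.

The orthogonal complement consists of the functions with zero mean in $t$. These are annihilated by the union of the complete bipartite graphs between $(\iota,p,1,\cdot)$ and $(\iota,p,-1,\cdot)$. Our graph differs from that union in at most $32MN+1\le2W$ edges at each node. Hence all remaining adjacency eigenvalues lie in $[-2W,2W]$.

Set $f(0)=0$, and $f(\lambda)\propto(\Delta|1-\lambda|-2W)_+$ for $\lambda>0$, normalised so that $\operatorname{tr}f(L)=1$. The table shows that the entries of $nf(L)$ are
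$$\frac{N}{\operatorname{tr}B^++\operatorname{tr}B^-}\,\big(pp'B^+_{\iota\iota'}+qq'B^-_{\iota\iota'}\big).\tag{7}$$
With $\zeta=8MN/W\le1/k$, the $B^+$ part has frequencies in $(0,\zeta]$ and the $B^-$ part has frequencies in $[2-\zeta,2]$.

Take $G_i=G(B_i,0)$, and set $f=0$ above $\zeta$, which does not change $f(L)$. The function $f$ is the same for both graphs, and $n$ is polynomial. Duplicator plays the strategy of Lemma B.4 on $\iota$ and the identity on $(p,q,t)$. By (6), this proves $G_0\equiv_kG_1$.

### B.6 The Two Errors

By (7), the signal can be written as $\pm\eta\langle\tilde{\mathbf s}_\iota,\theta\rangle$ on a share cell and $\pm\eta T^2\theta_0$ on the root cell, and it vanishes elsewhere. Here $\theta$ is standard Gaussian and $\eta^2=N/\mathcal E$. By (5), the root cell carries at least a fraction $1-k^{-2}$ of the energy.

**The split.** Define $\rho$ by $(1-\rho)^{4b}=1-1/k$, and let $m=\lceil\rho n\rceil$. Since $1/k\le4b\rho\le1$, we have $\rho n\le N$ and $m\ge N/k\ge kN_0\ge kd$.

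If nodes are labelled independently with probability $\rho$, then cells receive a label independently with probability $1/k$. Adding or deleting uniformly random labels turns this into a uniform $m$-set, with at most $\sqrt{\rho n}+1\le2\sqrt N$ changes in expectation. By exchangeability, a change touches one of the $N_0$ root and share cells with probability at most $2N_0/\sqrt N\le2/k$. Hence Lemma B.3 applies to the true split with failure probability at most $4/k$.

**The graph $G_0$.** On the event of Lemma B.3, we have $\mathbf e_0=\sum_\iota c_\iota\tilde{\mathbf s}_\iota$. One label from each observed share cell therefore estimates $\theta_0$ with mean squared error at most $\Gamma/\eta^2\le k^{-2}$. Use this estimate on the root cell and predict zero elsewhere. Off the event, predict zero everywhere. This gives
$$R^\star(G_0)\le4/k+2/k^2.$$

**The graph $G_1$.** With probability at least $1-5/k$, the event of Lemma B.3 holds and the root cell is unlabelled. Divide every coordinate of $w$ except the zeroth by $T$. The resulting $\tilde w$ is orthogonal to the vector of every labelled node, and $\|\tilde w\|^2\le1+k^{-2}$.

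The posterior covariance of $\theta$ then dominates $\tilde w\tilde w^\top/\|\tilde w\|^2$. So $\theta_0$ has posterior variance at least $1-k^{-2}$, and
$$R^\star(G_1)\ge(1-5/k)(1-k^{-2})^2.$$

**General filters.** Return to $X\in\mathbb R^{n\times d}$. Its left singular vectors can be chosen as eigenvectors of $L$. Hence $H=XP$ for a symmetric $P$ with $\gamma^{-1}I\preceq P^2\preceq\gamma I$, and the misalignment is zero.

Let $A=X_{\rm tr}^\top X_{\rm tr}$ and $\Sigma=(A+P^{-2})^{-1}$. Then
$$P\hat\theta-\theta^\star=\Sigma\big(X_{\rm tr}^\top\epsilon_{\rm tr}-P^{-2}\theta^\star\big),$$
whose covariance is
$$\Sigma(A+P^{-4})\Sigma\preceq\gamma\Sigma\preceq\gamma^2(A+I)^{-1}.$$
By (1), $R^\star\le R_H\le\gamma^2R^\star$.

Finally, $\lambda_i^\star\le\gamma\tilde\lambda_i$, so each of the $d$ non-zero terms of (2) is at most $\gamma c$. Thus $\widehat R_H\le\gamma d/m\le\gamma/k$. The two values of (2) agree because the graphs are cospectral. ∎

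## C Proof of Corollary 4.1

Choose two disjoint sets of $N_0$ cells. For $G_i$, let $B^+$ be the unpadded $B_i$ on the first set, and let $B^-$ be the unpadded $B_{1-i}$ on the second. Duplicator plays separately on the two sets, so $G_0\equiv_kG_1$.

By (7), the signal is the sum of an independent low-frequency part and high-frequency part. They have disjoint supports and energy $\frac12$ each. The kernel $HH^\top=ng(L)^2f(L)$ is block diagonal in the same way, so the errors on the two parts add.

Each architecture satisfies $1\le g^2\le4$ on one band. By Section B.6, its error on that part is $O(1/k)$ if the part is built from $B_0$. If the part is built from $B_1$, every algorithm has error at least $\frac12-O(1/k)$ on it.

On the other band $|g|\le\zeta$. That block of $HH^\top$ has norm at most $\zeta^2n=O(M^2N^3/W)=O(1/k)$. The prediction there has norm $O(1/k)\|y_{\rm tr}\|$, and $\mathbb E\|y_{\rm tr}\|^2=2m\le2n$. Its error on that part is therefore $\frac12+O(1/k)$, with the error term bounded in absolute value. Adding the two parts gives all the claims. ∎

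## D Proof of Theorem 4.2

Notation in this appendix is independent of Appendix B. We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a map $\pi_e:[q]\to[q]$ on each edge $e=(u,v)$. A labelling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. For every $\kappa>0$ there is a $q$ for which it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than a fraction $\kappa$ of the edges.

**Lemma D.1.** *For every integer $K\ge1$ there are $\eta\in(0,1/K)$ and $\tau>0$ such that, given a multiset $\mathcal A\subset\{0,\pm1\}^{\{0,\dots,N\}}$ of vectors of bounded support size, it is NP-hard to distinguish the following cases.*

- **Yes:** *some $0/1$ vector $w$ with $w_0=1$ has $\Pr_{a\in\mathcal A}(\langle a,w\rangle\ne0)\le\eta$.*
- **No:** *every real $w$ with $w_0=1$ has $\Pr_{a\in\mathcal A}(|\langle a,w\rangle|>\tau)>K\eta$.*

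*Proof.* Take $\kappa<1/(8K^2)$. For each edge $e=(u,v)$, include the $2q$ forms $w_{u,\alpha}$ and $w_{v,\beta}$ once. Include each of the $q+1$ forms
$$\sum_\beta w_{v,\beta}-w_0,\qquad \sum_{\alpha\in\pi_e^{-1}(\beta)}w_{u,\alpha}-w_{v,\beta}\quad(\beta\in[q])$$
with multiplicity $4K+1$. Let $\eta$ be $2$ divided by the number of forms per edge, and let $\tau=(q+2)^{-2}$. The indicator of a satisfying labelling leaves exactly two non-zero forms per edge.

Conversely, suppose that some $w$ violates the No condition. Then at least half of the edges have at most $4K$ forms exceeding $\tau$ in magnitude. On such an edge no repeated form does so. Hence some $w_{v,\beta}\ge(1-\tau)/q>\tau$, and some $\alpha\in\pi_e^{-1}(\beta)$ has
$$w_{u,\alpha}\ge\big((1-\tau)/q-\tau\big)/q>\tau.$$
Label each vertex uniformly from its coordinates of magnitude above $\tau$, or arbitrarily if there are none. On the edges just considered, the two lists have total size at most $4K$. The expected satisfied fraction is therefore at least $1/(8K^2)>\kappa$. ∎

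**The instance.** It suffices to prove the theorem with $2\varepsilon$ in place of $\varepsilon$. Apply Lemma D.1 with $K=\lceil rh/\varepsilon^2\rceil$, and put
$$T=\lfloor\varepsilon/\eta\rfloor,\qquad B=\big\lceil4hT\lceil1/\tau\rceil/\varepsilon\big\rceil.$$
A *test* consists of $a_1,\dots,a_T\in\mathcal A$, vectors $\gamma_1,\dots,\gamma_T\in[B]^r$, and $j\in[r]$. Its feature vector is
$$z=\sum_{i=1}^T\gamma_i\otimes a_i+\mathbf e_j\otimes\mathbf e_0\in\mathbb Z^d,\qquad d=r(N+1).$$
There are polynomially many tests, which we number $t=1,\dots,M$.

Let $b\ge M$ be a sufficiently large polynomial. For test $t$, create a component consisting of two $b$-cliques joined by a $t$-regular bipartite graph. Let $u_t$ equal $+1$ on one clique, $-1$ on the other, and zero elsewhere. It is a Laplacian eigenvector with eigenvalue $2t/(b-1+t)$, and these eigenvalues are distinct. Set
$$Z=\sum_tu_tz_t^\top,\qquad X=\sum_tu_t\mathbf e_{j_t}^\top.$$
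Predictions lie in the column space of $H$, so $R_H\ge d(H,X)$ always holds.

**The Yes case.** Let the filter keep exactly the tests whose $T$ forms all vanish at $w$. The discarded tests have zero rows in $H$ and contribute error at most $T\eta\le\varepsilon$.

On the kept components, $X=H\Theta$ with $\Theta=I_r\otimes w$. Write $\Sigma=(H_{\rm tr}^\top H_{\rm tr}+I)^{-1}$. The covariance of $\hat\theta-\Theta\theta^\star$ is
$$\Sigma(H_{\rm tr}^\top H_{\rm tr}+\Theta\Theta^\top)\Sigma\preceq d\,\Sigma.$$
So a node in a kept component with $m_t$ labels has error at most $d\min(\|z_t\|^2,1/m_t)$. The norms $\|z_t\|$ are bounded, and Chebyshev's inequality gives $\Pr(m_t<b/2)\le2/b$. This error is thus $O(d/b)\le\varepsilon$.

**The No case.** Fix heads $S_l$ and readouts $\Theta_l\in\mathbb R^{d\times r}$. Define the linear map
$$\mathcal Wz=[\Theta_1^\top z\ \cdots\ \Theta_h^\top z]\in\mathbb R^{r\times h}.$$
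For a matrix $A$, let $F_j(A)$ be the squared norm of the projection of $\mathbf e_j$ onto its column space.

Since $S_l$ commutes with $L$, we have $u_t^\top S_lu_{t'}=0$ for $t\ne t'$. The coefficient of $u_t$ in the prediction therefore lies in the column space of $\mathcal Wz_t$. By Bessel's inequality,
$$\frac1n\Big\|X-\sum_lS_lZ\Theta_l\Big\|_F^2\ge1-\mathbb E\,F_j(\mathcal Wz),\tag{8}$$
where the expectation is over a uniform test.

*Step 1: the term containing $j$ is a bounded shift of $\gamma$.* Fix $j$, write $\mathcal W_ja=\mathcal W(\mathbf e_j\otimes a)$, and let
$$\mathcal K=\Big\{\sum_{i=1}^T\beta_i\mathcal W_ja_i:\ |\beta_i|\le1\Big\}.$$
Among any $T+1$ vectors in dimension $rh$, choose a basis of their span of maximal volume. By Cramer's rule, all the others are combinations of it with coefficients in $[-1,1]$. Exchangeability then gives $\Pr(\mathcal W_ja\notin\mathcal K)\le rh/(T+1)$ for a fresh $a\in\mathcal A$.

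Suppose that $\mathcal W_j\mathbf e_0\notin\mathcal K/\tau$. Then some linear functional equals $1$ at $\mathcal W_j\mathbf e_0$ and has magnitude at most $\tau$ on $\mathcal K$. Composing it with $\mathcal W_j$ gives a vector $w$ with $w_0=1$. The No condition now yields $\Pr_a(\mathcal W_ja\notin\mathcal K)>K\eta$. By Markov's inequality, this happens for at most a fraction $rh/(K\eta(T+1))\le\varepsilon$ of the tuples $(a_i)$.

For every other tuple there are $|\beta_i|\le1/\tau$, independent of $\gamma$, such that
$$\mathcal Wz=A(\gamma_1+\beta_1\mathbf e_j,\dots,\gamma_T+\beta_T\mathbf e_j),\qquad A(\gamma):=\mathcal W\sum_i\gamma_i\otimes a_i.$$

*Step 2: the shift has little effect.* Along any line of $r\times h$ matrices, $F_j$ has total variation at most $4h$. To see this, select columns attaining the maximal rank on the line. Their Gram determinant is a non-negative polynomial of degree at most $2h$, so it has at most $h$ real zeros.

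Away from these zeros, $1-F_j$ is a ratio of two Gram determinants of degree at most $2h$. It is therefore constant or takes each value in $[0,1]$ at most $2h$ times, which contributes variation at most $2h$. Each exceptional point adds at most $2$.

Shifting a uniform element of $[B]$ by at most $1/\tau$ consequently changes the mean of $F_j$ by at most $4h\lceil1/\tau\rceil/B$. The $T$ shifts together change it by at most $\varepsilon$.

Since $A(\gamma)$ does not depend on $j$ and has rank at most $h$,
$$\mathbb E\,F_j(\mathcal Wz)\le\frac1r\,\mathbb E\sum_{j=1}^rF_j(A(\gamma))+2\varepsilon\le\frac hr+2\varepsilon.$$
Together with (8), this proves the theorem. ∎

## E Proof of Proposition 4.3

**Part 1.** Matrix inversion is operator convex and $\mathbb E\,X_{\rm tr}^\top X_{\rm tr}=\frac mnX^\top X$. Jensen's inequality in (1) gives
$$R^\star\ge\sum_i\frac{c\lambda_i^\star}{\lambda_i^\star+c}=\widehat R.$$

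For the upper bound, let $u_i$ be orthonormal eigenvectors of $L$. The coefficient $u_i^\top X\theta^\star/\sqrt n$ has variance $\lambda_i^\star$. Given $\theta^\star$, it is estimated without bias by $\frac{\sqrt n}m\sum_{v\text{ labelled}}u_i(v)y_v$.

Sampling without replacement has no more variance than sampling with replacement, so the mean squared error is at most $c'=(1+\mu)/m$. Shrinking the estimate by $\lambda_i^\star/(\lambda_i^\star+c')$ gives error at most
$$\frac{c'\lambda_i^\star}{\lambda_i^\star+c'}\le(1+\mu)\frac{c\lambda_i^\star}{\lambda_i^\star+c}.$$
Summing over $i$ proves the claim.

**Part 2.** The spectrum of $X_{\rm tr}^\top X_{\rm tr}$ lies in $[0,n]$. On this interval, Chebyshev approximation gives a polynomial of degree $t=O(\sqrt n\log(2/\varepsilon))$ within $\varepsilon/2$ of $1/(1+x)$.

Let $K=nf(L)$, and let $P$ be the diagonal indicator of the labelled set. Since $\operatorname{tr}K=n$, the error (1) is within $\varepsilon/2$ of a fixed linear combination of
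$$\mathbb E\operatorname{tr}[K(PK)^j]=\sum_{v_0,\dots,v_j}K_{v_0v_1}\cdots K_{v_jv_0}\,\Pr(v_1,\dots,v_j\text{ are labelled}),\qquad j\le t.$$
The probability depends only on the equality pattern of the tuple.

If $k\ge t+3$, Duplicator's strategy gives a bijection between the $(j+1)$-tuples of the two graphs. It preserves equality patterns and the 2-WL colours of all pairs. These colours determine the entries of every power of $L$, and $K$ is the same polynomial in $L$ on both graphs. All the sums therefore agree, so the two errors differ by at most $\varepsilon$. ∎
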